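# Visibility Barriers Can Trap Hybrid Visual Servoing: The Worst-Case Convergence Level and a Cubic Number of Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** A barrier on the image margins keeps the features of a hybrid visual servo in view, but convergence then rests on a hypothesis that has only been tested numerically. We determine how far it holds in the worst case. Consider a rectangular image, a pose weight $\rho$, and $n$ points that lie within $D$ mean depths of the goal and clear the barrier band there. For every barrier gain, we prove convergence below an explicit cost level of order $\rho^2/((\rho+n)D^2)$. For $\rho\ge0.1$ and $D$ between a constant and $n$, this order is optimal: a stiff barrier can create a local minimum at a constant multiple of that level. In the same range, a stiff barrier can trap all but a fraction $O(D^{-1/2})$ of a sublevel set from which the barrier-free law always converges. The factor $D^2$ disappears if the image margin is circular. With the published camera and barrier width, an explicit 22-point target has a trapped start for every gain and every $\rho\ge1$. At large weights the barrier can create $\Omega(n^3)$ local minima. These arise from wells of the pose term, and no target has more than $O(n^3)$ disjoint wells.

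## I. Introduction

A visual servo must bring a camera to a desired pose without losing sight of its target. Weighted hybrid laws descend the sum of an image error and a pose error [1], [2], [4]. Abdul Hafez [1] showed that such a law is a gradient flow, and added to its cost a barrier that grows near the image border. The barrier guarantees visibility. It also guarantees convergence from any sublevel set in which the goal is the only critical point.

Which sublevel sets have this property has remained open. In the searches of [1, Sec. IX], the barrier created no local minimum and never lowered the first spurious critical value. Certifying the hypothesis is listed there as a next step. The data suggest a stronger possibility: visibility might come at no cost in convergence, for any target.

This paper shows that there is a cost and finds its worst-case order. Two distant points may fit in a rectangle when their segment is inclined to either side, yet fail to fit when it is level. To roll between the two views, the camera must first retreat. If the retreat costs more than the roll saves, a descent law cannot make the move. The contributions are:

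1. *Guaranteed levels* (Section IV). For every target that clears the barrier band at the goal, and for all gains and weights, the hypothesis holds up to a closed-form level of order $\rho^2/((\rho+n)D^2)$. With a circular margin, or without a barrier, a level of order $\rho^2/(\rho+n)$ is safe.
2. *An explicit trap* (Section V-B). For the camera and barrier width of [1], a 22-point target and a pure roll defeat the barrier law for every gain and every $\rho\ge1$. The barrier-free law converges from the same start.
3. *Sharpness* (Section V-D). For $\rho\ge0.1$ and $D_0\le D\le n$, with $D_0$ a constant, no level valid for all targets and gains exceeds ours by more than a constant factor. At unit weight, the worst case over $n$-point targets and gains is $\Theta(n^{-3})$, against $\Omega(n^{-1})$ without the barrier. Trapped starts can fill almost all of a sublevel set.
4. *The number of traps* (Section VI). At large weights, where the hybrid cost has no visible spurious minimum [1], the barrier can create $\Omega(n^3)$ of them. A matching upper bound holds for the wells that produce them.

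Section VII discusses the scope of these results, and Section VIII concludes.

## II. Related Work

*Equilibria of image-based and hybrid laws.* Local minima and camera retreat in image-based servoing go back to Chaumette [5]. Colotti et al. [6] computed all equilibria of benchmark targets. For hybrid costs, [2] follows these minima to their folds and proposes the range $0.1\le\rho\le1$. The closest work is [1], which proves a weight threshold and certifies regions of attraction for five targets. The spurious minima in these papers belong to the cost without a barrier.

*Visibility.* Repulsive potentials and backward motion are established ways of keeping features in view [7]–[9]. Our guaranteed levels use backward motion as a proof device. Cowan et al. [10] obtain almost global convergence from navigation functions built on a model of the visible set; their potentials are different from the one studied here. Abdul Hafez and Alqaraleh [3] certify weight schedules from small boxes of starts. A search in [2] found no spurious equilibrium of the border-weighting scheme of [4].

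*Equilibria caused by constraints.* Obstacle potentials [11] and barrier-based quadratic programs [12], [13] are known to create undesired equilibria. We are not aware of earlier bounds on their level or number for a field-of-view constraint.

*Counting tools.* Discretising a smooth convex body can split one equilibrium into several [14]. Section VI applies this idea at three contacts at once. It also uses a decomposition related to matrices of factor width two [15], and two standard bounds from real algebraic geometry [16], [17].

## III. The Barrier Cost and Its Gradient Flow

This section recalls the model of [1] and gives the criterion used for all our traps.

### A. Poses and features

The pose $(T,R)$, with $R=\mathrm{Exp}(\theta u)$ and $0\le\theta\le\pi$, is expressed in the goal frame. The coordinate vectors are $\mathbf i,\mathbf j,\mathbf k$, and $\mathbf k$ is the optical axis. A twist $(v,\omega)$ acts by $\dot T=Rv$ and $\dot R=R[\omega]_\times$.

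A point $P_i$ has camera coordinates $q_i=R^\top(P_i-T)=Z_i(x_i,y_i,1)$, feature $s_i=(x_i,y_i)$ and error $e_i=s_i-s_i^*$. Stars denote values at the goal $(0,I)$. Then

$$\dot q_i=-v-\omega\times q_i,\qquad Z_i\dot s_i=[\,I_2\ \ {-s_i}\,]\,\dot q_i.\tag{1}$$

The matrix in (1) has norm $(1+\|s_i\|^2)^{1/2}$. It maps $q_i$ to $0$ and $P_i$ to $-Z_i^*e_i$.

Let $\bar Z$ be the mean of the $Z_i^*$. On the set $M$ of poses with positive depths, the hybrid cost is

$$E_\rho=\tfrac12\sum_i\|e_i\|^2+\rho V,\qquad V=\frac{\|T\|^2}{2\bar Z^2}+1-\cos\theta.$$

Everything is invariant under scaling, so we take $\bar Z=1$ until Section VI. Then $\dot V=T^\top Rv+\sin\theta\,u^\top\omega$.

### B. Barrier and law

Fix image half-widths $X,Y$ and a depth floor $z_{\min}\in(0,1)$, and put $\beta^2=1+X^2+Y^2$. The margins $h_j$ are $X\mp x_i$, $Y\mp y_i$ and $Z_i/\bar Z-z_{\min}$. The visible set $K$ consists of the poses with all margins positive. For a gain $\mu>0$ and a width $\delta$, the barrier cost on $K$ is

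$$E_B=E_\rho+\mu\sum_j b(h_j),\qquad b(h)=\frac{(\delta-h)_+^3}{\delta^2h}.$$

Throughout, $0<\delta\le\frac12\min\{X,Y,1-z_{\min}\}$. The Case 1a experiments of [1] use

$$X=\tfrac{40}{33},\qquad Y=\tfrac{10}{11},\qquad z_{\min}=0.25,\qquad\delta=0.1,\tag{2}$$

with $\mu=0.1$.

A target is *admissible* if every margin at the goal exceeds $\delta$. Its *range ratio* is $\max_i\|P_i\|/\bar Z$, which lies between $1$ and $\beta n$.

The *barrier law* is the negative gradient flow of $E_B$ for the metric $\sum_i\|\dot s_i\|^2+\rho(\|v\|^2/\bar Z^2+\|\omega\|^2)$. The *barrier-free law* is the corresponding flow of $E_\rho$. We use the following from [1, Thm. 4] and its proof. Each set $S_c^B=\{x\in K:E_B(x)\le c\}$ is compact and forward invariant. If the goal is its only critical point, every trajectory in it converges to the goal.

**Lemma 1 (Trapping).** *Let $U$ be an open set of poses that excludes the goal, and let $x_0\in U\cap K$. Suppose $E_B>E_B(x_0)$ on $\partial U\cap K$. Then the barrier law does not converge to the goal from $x_0$, and $E_B$ has a local minimum in $U$ of value at most $E_B(x_0)$.*

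*Proof.* Put $c=E_B(x_0)$. The set $S_c^B$ misses $\partial U$, so $S_c^B\cap U$ is compact and forward invariant. A minimiser of $E_B$ on this set minimises $E_B$ on the open set $U\cap K$. ∎

We call such a start *trapped*.

## IV. Guaranteed Levels

To exclude a critical point, it suffices to find a twist that lowers $E_\rho$ and does not lower any margin smaller than $\delta$. We call those margins *active*. Since $b$ is nonincreasing, the conclusion then holds for every gain.

### A. Rectangular image

**Theorem 1 (A level for every gain).** *Let an admissible target have $n$ points and range ratio at most $D$. Let $\rho,\mu>0$, and define*

$$w=\min\{X,Y\}-\delta,\qquad\kappa=D\sqrt{1+w^{-2}},\qquad\tau=\frac{\rho}{\kappa^2\,(2\rho+n\beta^2/z_{\min}^2)}.$$

*Every critical point of $E_B$ other than the goal has $\tan^2(\theta/2)>\tau$. Hence the goal is the only critical point in $S^B_{\rho\tau}$, and the barrier law converges from all of this set.*

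*Proof.* Take a pose in $K$ with $\tan^2(\theta/2)\le\tau$. Since $\tau\le\frac12$, we have $\cos\theta\ge\frac13$. Put $\epsilon=1-\cos\theta$ and use the twist

$$\omega=-\sin\theta\,u,\qquad v=-T+\epsilon\,uu^\top T-\epsilon\kappa\,\mathbf k.$$

Rodrigues' formula gives $P_i=T+\cos\theta\,q_i+\sin\theta\,u\times q_i+\epsilon uu^\top q_i$. Also $u^\top(q_i+T)=u^\top P_i$. With $d_i=\kappa\mathbf k-uu^\top P_i$, equation (1) becomes

$$\dot q_i=P_i-\cos\theta\,q_i+\epsilon d_i,\qquad Z_i\dot s_i=-Z_i^*e_i+\epsilon[\,I_2\ \ {-s_i}\,]d_i.\tag{3}$$

If $X-x_i$ is active, then $x_i>x_i^*$ and $x_i>w$. Hence

$$Z_i\dot x_i\le\epsilon\Big(D\sqrt{1+x_i^2}-\kappa x_i\Big)\le0.$$

The other image margins are treated in the same way. If a depth margin is active, then $Z_i<Z_i^*$, and $\dot Z_i\ge Z_i^*-Z_i+\epsilon(\kappa-D)>0$. So the barrier does not increase.

Since $\|d_i\|\le2\kappa$, equation (3) gives

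$$e_i^\top\dot s_i\le\frac{-Z_i^*\|e_i\|^2+2\epsilon\beta\kappa\|e_i\|}{Z_i}\le\frac{\epsilon^2\beta^2\kappa^2}{z_{\min}^2}.$$

For the pose term,

$$\dot V=-\cos\theta\,\|T\|^2-\epsilon\kappa\,T^\top R\mathbf k-\sin^2\theta\le\tfrac34\epsilon^2\kappa^2-\sin^2\theta.$$

As $\epsilon=\sin\theta\tan(\theta/2)$, for $\theta>0$ we obtain

$$\dot E_B\le\sin^2\theta\,\Big[\tau\kappa^2\big(\tfrac34\rho+n\beta^2/z_{\min}^2\big)-\rho\Big]<0.$$

For $\theta=0$ the same formulas give $\dot E_B\le-\rho\|T\|^2$. So the pose is critical only if it is the goal. Every other critical point has $E_B\ge\rho(1-\cos\theta)>2\rho\tau/(1+\tau)>\rho\tau$. ∎

### B. Circular margin, or no barrier

The factor $D$ enters through the retreat $\epsilon\kappa\mathbf k$. A disc is invariant under roll and needs a much smaller retreat.

**Proposition 1 (Levels without the range ratio).** *For each $W>0$ there is $\gamma_0=\gamma_0(W,z_{\min})>0$ such that the following hold for all $\rho>0$ and $c\le\gamma_0\rho^2/(\rho+n)$.*

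*(i) If $\|s_i^*\|<W$ and $Z_i^*>z_{\min}$ for all $i$, the barrier-free law converges to the goal from $\{x\in M:E_\rho(x)\le c\}$.*

*(ii) Replace the four image margins of each point by $W-\|s_i\|$, and let $\delta\le\frac12\min\{W,1-z_{\min}\}$. For every target admissible for these margins and every $\mu>0$, the barrier law converges to the goal from $S_c^B$.*

*Proof.* Constants here depend only on $W$ and $z_{\min}$. Put $\eta^2=\|T\|^2+\theta^2$. On either sublevel set, $\eta^2\le5V\le5\gamma_0\rho/(\rho+n)$. Moreover,

$$\|q_i-P_i\|\le\|T\|+\theta\|P_i\|\le C\eta Z_i^*.$$

For small $\gamma_0$, the ratios $Z_i/Z_i^*$ therefore lie in $[\frac12,2]$ and the features are bounded. Both sets are compact and forward invariant. By LaSalle's principle, it remains to exclude critical points with $\eta>0$.

Let $k'=R^\top\mathbf k$ and $\Omega=k'\times\mathbf k+\theta u_3\mathbf k=\theta u+O(\theta^2)$. Take $\omega=-\Omega$ and $v=-T-N\eta^2\mathbf k$, with a constant $N$ chosen below. Omitting the index $i$,

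$$\dot q=\Omega\times q+T+N\eta^2\mathbf k=P-q+N\eta^2\mathbf k+O(\theta^2\|q\|).\tag{4}$$

An active depth margin has $Z<Z^*$ and $\|q\|\le C$. It increases if $N$ is large.

For the circular margin, let $\Phi(q)=q/\|q\|$, with third component $\Phi_3$. Its first and second derivatives are $O(\|q\|^{-1})$ and $O(\|q\|^{-2})$. Hence

$$\Phi_3(P)=k'^\top\Phi(q+R^\top T)=k'^\top\Phi(q)+\nabla\Phi_3(q)^\top T+O(\eta^2/\|q\|).$$

Since $\mathbf k\times\Omega=k'-k'_3\mathbf k$, equation (4) gives

$$\tfrac{d}{dt}\Phi_3(q)=k'^\top\Phi(q)-k_3'\Phi_3(q)+\nabla\Phi_3(q)^\top T+N\eta^2\,\frac{1-\Phi_3(q)^2}{\|q\|}.$$

Using $k_3'\le1$, we find, with $C$ independent of $N$,

$$\tfrac{d}{dt}\Phi_3(q)\ge\Phi_3(P)-\Phi_3(q)+\frac{\eta^2}{\|q\|}\Big[N\big(1-\Phi_3(q)^2\big)-C\Big].$$

An active circular margin has $\Phi_3(q)<\Phi_3(P)$ and $\|s\|>W/2$. So it also increases if $N$ is large.

With $N$ fixed, (1) and (4) give $\dot s=-(Z^*/Z)e+O(\eta^2)$. Completing the square yields $e^\top\dot s\le C\eta^4$. Also $\dot V=-\eta^2+O(\eta^3)$. Thus $\dot E_\rho\le Cn\eta^4-\rho\eta^2/2<0$ for small $\gamma_0$. ∎

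## V. Traps Created by the Barrier

### A. The retreat forced by two points

**Lemma 2 (Forced retreat).** *Let $P_\pm=F\mathbf k\pm l\,d$, where $F,l>0$ and $d\perp\mathbf k$ is a unit vector. Let $w>0$ be such that $\Delta=l/w-F$ lies in $(0,F]$. Consider a pose with $(R\mathbf j)^\top d=0$ and $\|T\|<l$, at which both points have positive depth and $|x_\pm|\le w$. Then*

$$\|T\|\ge\Delta,\qquad|T_3|\ge\Delta-\|T\|^2/F.$$

*The same holds with $\mathbf i$ and $y_\pm$ in place of $\mathbf j$ and $x_\pm$.*

*Proof.* Put $p=T^\top d$, and let $h$ be the distance from the camera centre to the line $P_-P_+$. Then $p^2+h^2=\|T-F\mathbf k\|^2$ and $h\ge F-T_3$.

Project orthogonally along $R\mathbf j$. This preserves $l$ and $p$ and replaces $h$ by some $h'\le h$. The projected vectors from the camera to the two points have inner product $p^2+h'^2-l^2$ and cross product of length $2lh'$. Their angle is at most $2\arctan w$, whose cotangent is $(w^{-1}-w)/2$. Hence $f(h')\ge0$, where

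$$f(z)=p^2+z^2-l^2-l(w^{-1}-w)z=p^2+(z-l/w)(z+lw).$$

Since $f$ is convex and $f(0)<0$, also $f(h)\ge0$.

It follows that $p^2+h^2\ge hl/w$. This is immediate if $h\ge l/w$, and otherwise $p^2\ge(l/w-h)h$. Therefore $\|T-F\mathbf k\|^2\ge(F+\Delta)(F-T_3)$, that is,

$$\|T\|^2-(F-\Delta)T_3\ge F\Delta.$$

This gives the second claim. It also gives $(\|T\|-\Delta)(\|T\|+F)\ge0$, which is the first. ∎

### B. An explicit trap

**Proposition 2 (Twenty-two points).** *Use the parameters (2). Let the target consist of the two points $7.2\,(1.1,0.8,1)$ and $7.2\,(-1.1,-0.8,1)$, and a regular 20-gon of radius $0.019$ centred on the optical axis in the plane of depth $0.38$. Let $x_0$ be the pure roll, of about $107.9^\circ$, at which the first point has feature $(-1.1,0.8)$. Then $x_0$ is trapped for every $\mu>0$ and every $\rho\ge1$. The barrier-free law converges from $x_0$ for every $\rho>0$.*

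*Proof.* The mean depth is $(14.4+7.6)/22=1$. All margins exceed $0.1$ at the goal and at $x_0$. We have $\sum\|s_i^*\|^2=3.75$, and $1-\cos\theta=242/185$ at $x_0$. So, for $\rho\ge1$,

$$E_B(x_0)=\tfrac{242}{185}\,(3.75+\rho)<6.22\,\rho.$$

Let $d$ be the unit vector along $(1.1,0.8,0)$, and let $U=\{(R\mathbf i)^\top d<0\}$. This set contains $x_0$ and excludes the goal. On $\partial U\cap K$, apply Lemma 2 with $F=7.2$, $l=7.2\sqrt{1.85}$ and $w=10/11$. It gives $\|T\|\ge\min\{l,\Delta\}>3.57$, so $E_\rho>6.37\rho$ there. Lemma 1 applies.

The target is invariant under $J=\operatorname{diag}(-1,-1,1)$. Thus $(T,R)\mapsto(JT,JRJ)$ preserves both the cost and the metric. The barrier-free trajectory stays in the component $T=-z\mathbf k$, $R=\mathrm{Exp}(\psi\mathbf k)$ of its fixed set. There, with $k_i=Z_i^*/(Z_i^*+z)$,

$$E_\rho=\tfrac12\sum_i\|s_i^*\|^2\,(k_i^2-2k_i\cos\psi+1)+\rho\,(z^2/2+1-\cos\psi).$$

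This tends to infinity as $z\to-0.38$ or $z\to\infty$, so the trajectory stays in a compact set. The metric is diagonal in $(z,\psi)$, because the two motions move the features radially and tangentially. Hence $\dot\psi=-g\sin\psi$, with $g$ bounded below by a positive constant, and $\psi\to0$. At $\psi=0$, the derivative $\partial_zE_\rho$ has the sign of $z$. LaSalle's principle gives convergence to the goal. ∎

A visible path from $x_0$ to the goal does exist: retreat, roll, and advance. But every visible path must raise the cost above its initial value. The barrier-free law succeeds by letting features leave the image.

### C. A family of targets

To match Theorem 1, we make a roll cheap and a retreat expensive. Most points are placed on one line parallel to the optical axis. They do not register a roll about that line, but they all register a retreat.

In the rest of this section, $\gamma$, $C$ and implied constants are positive and depend only on $X,Y,z_{\min}$. We take $D_0\le D\le n$ and an angle $\phi>0$, with $D_0$ large and $\phi$ small in terms of those three numbers. Put

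$$X'=X-\delta,\quad a=\frac X4,\quad A=a\mathbf i,\quad z_0=\frac{1-z_{\min}}{10},\quad F=D\min\Big\{\frac{z_0}{32},\frac1\beta\Big\},\quad m=\Big\lfloor\frac n8\Big\rfloor.$$

The target $\mathcal T_\phi$ has three parts:

- Four *far points* $F(\pm\ell\cos\phi,\pm\ell\sin\phi,1)$, where $\ell\cos\phi=X'(1-\phi^2/8)$.
- On the line $\Lambda=A+\mathbb R\mathbf k$, $m$ triples with depths $z$, $z+z_0$, $z+2z_0$, for distinct $z\in[1-4z_0,1-3z_0)$.
- The remaining points, also on $\Lambda$, at distinct depths in $[1,3]$ chosen so that $\bar Z=1$.

The last choice is possible. The first two parts have total depth at most $3m(1-z_0)+4F\le3m$. The remaining $n-3m-4\ge n/2$ points therefore need a mean depth in $(1,2)$.

The target is admissible and has range ratio at most $D$. At the goal, the margins of the points on $\Lambda$ exceed $\delta$ by at least a constant.

Define

$$t=T-(I-R)A,\qquad\zeta=\|t\|+\|R\mathbf k-\mathbf k\|.$$

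The poses with $\zeta=0$ are the rolls about $\Lambda$. Since $T_3=t_3-aR_{31}$ and $|R_{31}|\le\|R\mathbf k-\mathbf k\|$,

$$|T_3|\le(1+a)\zeta,\qquad\|T\|\le\zeta+2a.\tag{5}$$

**Lemma 3 (Cost of leaving the rolls).** *On $M$, $E_\rho\ge\gamma(\rho+n)\min\{\zeta,1\}^2$.*

*Proof.* We have $\zeta\le\|T\|+(1+a)\|R-I\|$, so $V\ge\gamma\zeta^2$.

Number the points of one triple $1,2,3$, and let $\hat e$ be their stacked error. Rigidity gives $q_1+q_3=2q_2$ and $\|q_3-q_1\|=2z_0$. Near the desired features, where $x_1>x_2>x_3$, these relations yield

$$\frac{Z_1}{Z_3}=\frac{x_2-x_3}{x_1-x_2},\qquad Z_3=\frac{2z_0}{\|(s_3,1)-(Z_1/Z_3)(s_1,1)\|}.$$

So $q_1$ and $q_3$ are smooth functions of the features there, uniformly over the triples. If $\|\hat e\|$ is below a constant, then $\|q_i-P_i\|\le C\|\hat e\|$ for $i=1,3$.

Now $R(q_i-P_i)=Z_i^*(I-R)\mathbf k-t$. Subtracting the two cases bounds $\|R\mathbf k-\mathbf k\|$, and then $\|t\|$, by $C\|\hat e\|$. Hence $\|\hat e\|\ge\gamma\min\{\zeta,1\}$ on all of $M$. Sum over the $m\ge n/16$ triples. ∎

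Our trapping set, which excludes the goal, is

$$U=\{|R_{12}|>R_{22}\tan\phi\}.$$

Call the barrier *stiff* if

$$\delta\le X\phi^2/16\qquad\text{or}\qquad\mu\ge(\rho+n)\,\delta^3\phi^{-6}.\tag{6}$$

**Lemma 4 (Height of the boundary).** *For a stiff barrier, on $\partial U\cap K$,*

$$E_B\ge\gamma\min\{\rho+n,\ (\rho+n)F^2\phi^4,\ \rho F^2\phi^2\}.\tag{7}$$

*The third entry can be omitted if $F\phi\ge4(1+2a)$.*

*Proof.* Put $w=X'(1+\phi^2/8)$, and recall that $X'\ge X/2$. Suppose first that a far point has $|x|>w$. This is impossible in the first case of (6), where $w\ge X$. In the second case, the barrier term of that point is at least $\mu(X\phi^2/16)^3/\delta^3\ge\gamma(\rho+n)$.

We may therefore assume $|x|\le w$ for all far points. By Lemma 3, we may also assume $\zeta\le1$. Then $\|T\|\le1+2a<F\ell$ by (5).

On $\partial U$, the vector $R\mathbf j$ is orthogonal to one of $(\cos\phi,\pm\sin\phi,0)$. Apply Lemma 2 to that diagonal of the far rectangle. Here

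$$\Delta=F(\ell/w-1)=F\big(\phi^2/4+O(\phi^4)\big)\in[F\phi^2/5,\,F].$$

If $\|T\|^2\le F\Delta/2$, then $|T_3|\ge\Delta/2$. Equation (5) and Lemma 3 give the second entry of (7). Otherwise $\|T\|^2>F^2\phi^2/10$, which gives the third entry. This last case contradicts $\|T\|\le1+2a$ when $F\phi\ge4(1+2a)$. ∎

Near the goal, write $R=\mathrm{Exp}(\sigma)\,\mathrm{Exp}(\psi\mathbf k)$ with $\sigma\perp\mathbf k$. Then $(t,\sigma,\psi)$ is a smooth chart, and $\zeta$ is comparable to $\|t\|+\|\sigma\|$.

**Lemma 5 (Starts beyond the boundary).** *There is a constant $\gamma_1>0$ with the following property. Every pose with $3\phi\le\psi\le\gamma_1$ and $\zeta\le\gamma_1\psi^2$ lies in $U\cap K$, has zero barrier, and satisfies*

$$E_B\le C\big((1+\rho)\psi^2+n\zeta^2\big).$$

*Proof.* First let $\zeta=0$, so that $q_i=\mathrm{Exp}(-\psi\mathbf k)(P_i-A)+A$. The points on $\Lambda$ keep their goal coordinates. Each far point has error $O(\psi)$ and $|y|=O(\psi)$. For small $\psi$ and $F\ge4$, it also has

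$$|x|\le\ell\cos(\psi-\phi)+\frac{a\psi^2}{2F}\le X'\Big(\cos\psi+\sin\psi\tan\frac\psi3\Big)+\frac{a\psi^2}{2F}\le X'-\frac{X\psi^2}{32}.$$

A general pose is within $O(\zeta)$ of this roll. Every feature, and every depth on $\Lambda$, then changes by $O(\zeta)$, and the far depths stay large. For small $\gamma_1$, all margins still exceed $\delta$, and the cost bound follows. Finally, $|R_{12}|\ge\sin\psi-C\zeta>\tan\phi$. ∎

### D. Sharpness

Volume below is the product of Lebesgue measure and Haar measure.

**Theorem 2 (Traps near the goal).** *There are positive constants $D_0$, $C$ and $\gamma_2$, depending only on $X,Y,z_{\min}$, such that for $D_0\le D\le n$ each of the following holds for some admissible target with $n$ points and range ratio at most $D$.*

*(i) Given $\rho\ge0.1$, there is a start $x_0$ with zero barrier and*

$$E_B(x_0)\le\frac{C\rho^2}{(\rho+n)D^2}$$

*that is trapped for all sufficiently large $\mu$. The barrier-free law converges from $x_0$.*

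*(ii) Given $\rho\ge0.1$, let $c=\gamma_2\rho^2/(\rho+n)$. For all sufficiently large $\mu$, all but a fraction at most $C/\sqrt D$ of the volume of $S_c^B$ is trapped. The barrier-free law converges from all of $S_c^B$.*

*(iii) Given $\delta\le D^{-2}$, one start with zero barrier and $\|T\|+\theta\le C/D$ is trapped for every $\rho>0$ and every $\mu>0$.*

*Proof.* Use $\mathcal T_\phi$, with $\mu$ large enough for (6) in parts (i) and (ii). Put $r^2=\rho/(\rho+n)$. For $\rho\ge0.1$ we have $1+\rho\le11\rho$.

(i) Take $\phi=Nr/F$, and let $x_0$ be the roll about $\Lambda$ with $\psi=3\phi$. Lemma 5 gives $E_B(x_0)\le C\rho\phi^2$, with $C$ independent of $N$. After division by $\rho\phi^2$, the entries of (7) are at least $\phi^{-2}$, $N^2$ and $F^2$. Choose the constant $N$ large, and then $D_0$ large. Lemma 1 applies.

The cost of $x_0$ is at most $CN^2\rho r^2/F^2$, which has the stated order. For large $D_0$, it is below the level of Proposition 1(i) with $W=\beta$.

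(ii) Take $\phi=r/\sqrt F$. Every entry of (7) is then at least $\rho r^2$. Choose $\gamma_2$ smaller than the constant in (7) and than $\gamma_0$. By Lemma 1, all of $S_c^B\cap U$ is trapped. By Proposition 1(i), the barrier-free law converges from $S_c^B$.

For small $\gamma_2$, the set $S_c^B$ lies in a fixed box of the chart on which $\partial R_{12}/\partial\psi=-R_{11}\le-\frac12$. Lemma 3 gives $\zeta\le Cr^2$ on $S_c^B$. Outside $U$ we have $|R_{12}|\le\tan\phi$. For fixed $\sigma$, this confines $\psi$ to an interval of length $O(\phi)$. Since $(t,\sigma)$ has five coordinates,

$$\operatorname{vol}(S_c^B\setminus U)\le C\phi\,r^{10}.$$

Now fix a small constant $\gamma_3$, and take $D_0$ so large that $3\phi\le\gamma_3r$. By Lemma 5 and $nr^2\le\rho$, the set $S_c^B$ contains every pose with

$$\gamma_3r\le\psi\le2\gamma_3r,\qquad\zeta\le\gamma_1\gamma_3^2r^2.$$

Its volume is thus at least $\gamma r^{11}$. The fraction outside $U$ is at most $C\phi/r=O(D^{-1/2})$.

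(iii) Take $\phi=N/F$, with $N\ge4(1+2a)$ and $XN^2\ge16$. Since $F\le D$, the first case of (6) holds. The roll with $\psi=3\phi$ costs at most $C(1+\rho)\phi^2$. Lemma 4 gives $E_B\ge\gamma(1+\rho)\min\{1,N^2\phi^2\}$ on $\partial U\cap K$. Choose $N$, and then $D_0$, large, independently of $\rho$ and $\mu$. Lemma 1 applies. ∎

Let $c^*(n,D,\rho)$ be the supremum of the levels $c$ such that the barrier law converges from all of $S_c^B$, for every gain and every admissible $n$-point target of range ratio at most $D$. Theorems 1 and 2(i) give the following.

**Corollary 1 (Worst-case level).** *For $\rho\ge0.1$ and $D_0\le D\le n$,*

$$c^*(n,D,\rho)=\Theta\!\left(\frac{\rho^2}{(\rho+n)D^2}\right),$$

*with constants depending only on $X,Y,z_{\min}$.*

The local minimum supplied by Theorem 2(i) has $\theta=O(r/D)$, so the angle bound of Theorem 1 also has the best possible order. Every admissible target has range ratio at most $\beta n$. At unit weight, the worst level over all $n$-point targets and all gains is therefore $\Theta(n^{-3})$.

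## VI. The Number of Minima at Large Weights

Above an explicit weight, $E_\rho$ has no local minimum in $K$ other than the goal [1, Thm. 1, Prop. 5]. We now count how many the barrier can add in this regime. We no longer normalise $\bar Z$.

### A. Wells

Let $\bar K$ be the set of poses with nonnegative margins. A *well* is a bounded open set $U$ of poses that excludes the goal, meets $\bar K$, and satisfies

$$\min_{\bar U\cap\bar K}V<\inf_{\partial U\cap\bar K}V.$$

**Lemma 6 (Wells trap).** *For fixed $\mu>0$ and all sufficiently large $\rho$, a well contains a trapped start and a local minimum of $E_B$.*

*Proof.* A short retreat along the optical axis moves any pose of $\bar K$ into $K$. So some $x_0\in U\cap K$ has $V(x_0)<\inf_{\partial U\cap\bar K}V$. Now $E_B(x_0)=\rho V(x_0)+O(1)$ as $\rho\to\infty$, while $E_B\ge\rho V$ everywhere. Apply Lemma 1. ∎

**Theorem 3 (Cubic count).** *(i) For all $X,Y,z_{\min},\delta$ as in Section III and all large $n$, some admissible $n$-point target has $\Omega(n^3)$ disjoint wells. For every $\mu>0$, its barrier cost thus has $\Omega(n^3)$ local minima at all sufficiently large weights.*

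*(ii) For the parameters (2) and $n=3m\ge6$, there is an admissible target with $(m-1)^3$ disjoint wells and all desired depths in $[0.9\bar Z,1.1\bar Z]$.*

*(iii) No admissible target with $n\ge4$ points has more than $Cn^3$ disjoint wells, where $C$ is an absolute constant.*

Part (iii) is proved in Appendix B. The construction needs one fact from linear algebra, proved in Appendix A.

**Lemma 7 (Rank-one splitting).** *Let $\nu_1,\nu_2,\nu_3$ be a basis of $\mathbb R^3$. Suppose $H=H_1+H_2+H_3\succ0$, with $H_j\succeq0$ and $H_j\nu_j=0$. Then $H=\sum_ja_ja_j^\top$ for a basis $a_1,a_2,a_3$ with $a_j\perp\nu_j$.*

### B. The construction

We place the camera behind the target, where the pose term presses three points against three image borders. Each of these points is then split into a short chain. Lemma 7 lets the three chains act on independent rotation coordinates.

*Proof of Theorem 3(i) and (ii).*

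*Three contacts.* Let $\nu_1,\nu_2,\nu_3$ be the unit vectors along $(1,0,-X)$, $(-1,0,-X)$ and $(0,1,-Y)$. Three of the image constraints read $\nu_j^\top q\le0$. For $d>1$ and small $\chi\ge0$, put

$$p=(0,-\sin\chi,\cos\chi),\qquad r_j=-\nu_j^\top p>0,\qquad R_0=\operatorname{diag}(1,-1,-1).$$

Note that $R_0p=-p$. Place $m$ points at each location $(d-1)p+r_jR_0\nu_j$. At the *rear pose* $(dp,R_0)$, their camera coordinates are $p+r_j\nu_j$, which lie on border $j$. For $\chi=0$ these coordinates are

$$\frac{(\pm X,0,1)}{1+X^2},\qquad\frac{(0,Y,1)}{1+Y^2}.$$

We need the target to be admissible, and all other margins at the rear pose to be positive. These conditions are open, so we check them at $\chi=0$.

For (ii), take $d=3/2$. The desired depths are about $1.095$, $1.095$ and $0.952$, so $\bar Z\approx1.048$. The desired image coordinates are below $0.53$ in absolute value, and the rear depths exceed $0.40$.

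For (i), take $d$ large, so that the desired features are close to the image centre. Put the other $n-3m$ points at $z_bp$, where $z_b=1/(1+\max\{X,Y\}^2)$. All depths in both views are at least $z_b$. If $m$ is a sufficiently small fixed fraction of $n$, then $(z_{\min}+\delta)\bar Z<z_b$, as required.

Now fix a small $\chi>0$, and call the mean depth $\bar Z_0$. Then $dp=-\sum_j\alpha_j\nu_j$ with all $\alpha_j>0$.

*Three coordinates.* Define

$$H=\sum_j\alpha_jr_j(I-\nu_j\nu_j^\top)+(d-1)(I-pp^\top)+\bar Z_0^2\,\mathbf i\mathbf i^\top\succ0.$$

Put $f_\pm=(\pm X\sin\chi,\cos\chi,\sin\chi)$. Then $f_+\perp\nu_1$, $f_-\perp\nu_2$, $\mathbf i\perp\nu_3$, and

$$I-pp^\top=\tfrac12f_+f_+^\top+\tfrac12f_-f_-^\top+(1-X^2\sin^2\chi)\,\mathbf i\mathbf i^\top.$$

So Lemma 7 applies and gives $H=\sum_ja_ja_j^\top$ with $a_j\perp\nu_j$.

*Three chains.* For small $\varepsilon>0$, move the points of group $j$ to $(d-1)p+R_0w_{jk}$, $k=1,\dots,m$, where

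$$w_{jk}=r_j\nu_j+\frac1{\alpha_j}\Big(\varepsilon k\,\nu_j\times a_j-\tfrac12\varepsilon^2k^2\nu_j\Big).$$

From here on $m$ is fixed and $\varepsilon\to0$. Parametrise poses near the rear pose by $(t,\omega)$, with

$$R^\top=\mathrm{Exp}(\omega)R_0,\qquad R^\top\big((d-1)p-T\big)=p+t.$$

The chain points have camera coordinates $q_{jk}=p+t+\mathrm{Exp}(\omega)w_{jk}$. Define

$$\xi_j=a_j^\top\omega/\varepsilon,\qquad\sigma_j=-\alpha_j\max_k\nu_j^\top q_{jk}.$$

Since the $a_j$ and the $\nu_j$ are bases, $(t,\omega)\mapsto(\sigma,\xi)$ is a homeomorphism. Near the rear pose, $\bar K$ is given by $\sigma_1,\sigma_2,\sigma_3\ge0$.

On the region $|\sigma_j|\le\varepsilon^2$, $1\le\xi_j\le m$, we have $\omega=O(\varepsilon)$. Expanding the exponential and using $\nu_j^\top(\omega\times(\nu_j\times a_j))=a_j^\top\omega$ gives

$$\sigma_j=-\alpha_j\nu_j^\top t+\tfrac12\alpha_jr_j\|\omega\times\nu_j\|^2-\varepsilon^2\max_k\big(k\xi_j-\tfrac12k^2\big)+O(\varepsilon^3).\tag{8}$$

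In particular, $t=O(\varepsilon^2)$. We also have

$$\|T\|=\|p+t+(d-1)\mathrm{Exp}(\omega)p\|,\qquad1-\cos\theta=2-\tfrac12\omega_1^2+O(\varepsilon^3),$$

and $\bar Z=\bar Z_0+O(\varepsilon)$. Hence, with $V_0=d^2/2+2\bar Z^2$,

$$\bar Z^2V=V_0+d\,p^\top t-\tfrac12(d-1)\|\omega\times p\|^2-\tfrac12\bar Z_0^2\omega_1^2+O(\varepsilon^3).$$

Eliminate $d\,p^\top t$ by summing (8) over $j$. The quadratic terms combine into $-\frac12\omega^\top H\omega=-\frac12\varepsilon^2\sum_j\xi_j^2$. Therefore

$$\bar Z^2V=V_0+\sum_j\sigma_j-\frac{\varepsilon^2}{2}\sum_j\min_{1\le k\le m}(\xi_j-k)^2+O(\varepsilon^3).\tag{9}$$

*The wells.* For $(k_1,k_2,k_3)\in\{1,\dots,m-1\}^3$, take the set

$$|\sigma_j|<\varepsilon^2,\qquad k_j<\xi_j<k_j+1,\qquad j=1,2,3.$$

Its centre lies in $\bar K$, and there (9) equals $V_0-\frac38\varepsilon^2+O(\varepsilon^3)$. On its boundary within $\bar K$, some $\sigma_j$ equals $\varepsilon^2$ or some $\xi_j$ is an integer. There (9) is at least $V_0-\frac14\varepsilon^2+O(\varepsilon^3)$. For small $\varepsilon$, these $(m-1)^3$ disjoint sets are wells. ∎

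Wells survive small displacements of the points (Appendix B), so the repeated points in part (i) may be made distinct.

## VII. Discussion

**Table I. Results and their scope. All targets are admissible.**

| Result | Scope |
|---|---|
| Convergence up to a level of order $\rho^2/((\rho+n)D^2)$ (Thm. 1) | any target, gain and weight |
| Level of order $\rho^2/(\rho+n)$ (Prop. 1) | circular margin, or no barrier |
| Trap with 22 points (Prop. 2) | parameters (2), any gain, $\rho\ge1$ |
| Matching level and trapped volume (Thm. 2(i), (ii)) | constructed targets, $\rho\ge0.1$, $D_0\le D\le n$, stiff barrier |
| One trap for all weights and gains (Thm. 2(iii)) | constructed target, $D_0\le D\le n$, $\delta\le D^{-2}$ |
| $\Theta(n^3)$ wells in the worst case (Thm. 3) | minima of $E_B$ at large weights |

*What is settled.* The hypothesis of [1, Thm. 4(ii)] holds for every admissible target up to an explicit level. In the range of Corollary 1, that level cannot be raised by more than a constant factor without restricting the target or the gain. None of this contradicts a theorem of [1], and it does not decide the hypothesis at the levels used there for the benchmark targets.

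*Other barriers and laws.* In Proposition 2 and Theorem 2(iii), the bound on $\partial U\cap K$ holds for $E_\rho$ itself. No visible path reaches the goal without raising $E_\rho$ above its initial value. These examples therefore also defeat any other metric, any nonnegative barrier that vanishes at the start and enforces visibility, and any safety filter that keeps $E_\rho$ nonincreasing.

*Design.* The traps near the goal combine straight image borders with features much farther away than the mean depth. A circular margin removes the dependence on the range ratio from the guaranteed level. Its price is that the desired features must fit in a disc inside the image.

*Limitations.* The results concern the continuous-time law with exact pose and no occlusion. The constants are not optimised, and Theorem 1 is conservative for a given target. Corollary 1 is a worst case over gains; we do not determine the order for one fixed soft barrier, or for $\rho<0.1$. The wells of Theorem 3 are small and lie near a half-turn. Its upper bound counts wells, and does not bound all local minima of $E_B$ at a finite weight.

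## VIII. Conclusion

A visibility barrier can prevent convergence from starts that the hybrid law handles without it. For a rectangular image, $\rho\ge0.1$ and $D_0\le D\le n$, the largest level that is safe for all admissible targets and gains has order $\rho^2/((\rho+n)D^2)$. A circular margin avoids the factor $D^2$. At large weights, three image borders suffice to create cubically many minima. The sharp level for a fixed soft barrier and the number of minima at unit weight remain open.

## Disclosure of AI Use

This paper was written by an AI system (Claude, Anthropic). Its proofs rely on no computation beyond the arithmetic shown.

## Appendix A: Proof of Lemma 7

Take indices modulo 3, and let $g_1,g_2,g_3$ be the basis dual to the $\nu_j$. The decompositions allowed in the statement form a nonempty compact set. Choose one that minimises $\sum_j\nu_{j+1}^\top H_j\nu_{j+1}$.

Suppose $H_j$ has rank two, so that it is positive definite on $\nu_j^\perp$. The vector $g_{j+1}$ is orthogonal to both $\nu_j$ and $\nu_{j+2}$. For small $\varepsilon>0$, we may therefore move $\varepsilon g_{j+1}g_{j+1}^\top$ from $H_j$ to $H_{j+2}$. This lowers $\nu_{j+1}^\top H_j\nu_{j+1}$ by $\varepsilon$ and leaves $\nu_j^\top H_{j+2}\nu_j$ unchanged, a contradiction.

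Hence $H_j=a_ja_j^\top$ with $a_j\perp\nu_j$. The $a_j$ form a basis because $H\succ0$. ∎

## Appendix B: Proof of Theorem 3(iii)

We use two published bounds:

- In three real variables, $s$ polynomials of bounded degree realise $O(s^3)$ sign vectors in $\{-,0,+\}^s$ [16].
- The number of connected components of a real algebraic set is bounded in terms of the number of variables and the degrees of its equations [17].

Let $U_1,\dots,U_N$ be disjoint wells. Write the constraints of $\bar K$ as $(R\nu_j)^\top(P_i-T)\le b_j$, $j=1,\dots,5$, for the four borders and the depth floor.

*General position.* Each well contains a pose of $K$ whose value of $V$ is below the boundary infimum. That pose stays feasible when the points move slightly. The boundary infimum is lower semicontinuous in the points, because $\partial U_k$ is compact. So the wells survive small displacements, and we may assume that no four points are coplanar.

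*Distinct values.* Add to $V$ a small linear function $L$ of the twelve entries of $(T,R)$, and put $v_k(L)=\min_{\bar U_k\cap\bar K}(V+L)$. For small $L$, the minimisers lie in $U_k$. Each $v_k$ is concave. Wherever it is differentiable, its gradient is the minimiser.

For $k\ne k'$, the function $v_k-v_{k'}$ thus has nonzero gradient almost everywhere near $L=0$. A Lipschitz function has zero gradient almost everywhere on its zero set, so this zero set is null. Fix a small $L$ for which the $N$ values are distinct.

At each minimiser, a retreat improves every tight constraint at a positive rate. Lagrange multipliers therefore exist there.

*Tight sets.* For each $j$, either no point is tight, or the tight points are exactly the maximisers of $(R\nu_j)^\top P_i$. By general position there are at most three maximisers, and they are vertices of the convex hull.

A vertex is a maximiser exactly when no adjacent vertex is higher. The maximisers are thus determined by the signs of $(R\nu_j)^\top(P_i-P_{i'})$ over the at most $3n-6$ edges of the hull. In modified Rodrigues parameters, which cover $\mathrm{SO}(3)$, these are the signs of at most $15n$ polynomials of degree at most four in three variables. So only $O(n^3)$ tight sets occur, each with at most 15 constraints.

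*Values per tight set.* Fix a tight set. Its equalities and the Lagrange equations form a polynomial system of bounded degree in a bounded number of unknowns. The solution set has $O(1)$ connected components.

Any two points of one component are joined within it by a piecewise $C^1$ path. Along this path the tight constraints are constant, so the Lagrange equations make $V+L$ constant. Each tight set therefore accounts for $O(1)$ of the distinct values $v_k$. Hence $N=O(n^3)$. ∎

## References

[1] A. H. Abdul Hafez, "Convergence of hybrid visual servoing as a gradient flow: Weight thresholds and certified regions of attraction," arXiv:2611.39273, 2026.

[2] A. H. Abdul Hafez, "How a small pose term removes the local minima of image-based visual servoing: A saddle-node analysis of hybrid 2D/3D control," arXiv:2612.15817, 2026.

[3] A. H. Abdul Hafez and S. Alqaraleh, "Keeping features in view: Interval-certified visibility and convergence of hybrid visual servoing under sampled-data control," arXiv:2612.17563, 2026.

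[4] O. Kermorgant and F. Chaumette, "Dealing with constraints in sensor-based robot control," *IEEE Trans. Robot.*, vol. 30, no. 1, 2014.

[5] F. Chaumette, "Potential problems of stability and convergence in image-based and position-based visual servoing," in *The Confluence of Vision and Control*, LNCIS 237, Springer, 1998.

[6] A. Colotti et al., "Determination of all stable and unstable equilibria for image-point-based visual servoing," *IEEE Trans. Robot.*, vol. 40, 2024.

[7] P. I. Corke and S. A. Hutchinson, "A new partitioned approach to image-based visual servo control," *IEEE Trans. Robot. Autom.*, vol. 17, no. 4, 2001.

[8] Y. Mezouar and F. Chaumette, "Path planning for robust image-based control," *IEEE Trans. Robot. Autom.*, vol. 18, no. 4, 2002.

[9] G. Chesi, K. Hashimoto, D. Prattichizzo, and A. Vicino, "Keeping features in the field of view in eye-in-hand visual servoing: A switching approach," *IEEE Trans. Robot.*, vol. 20, no. 5, 2004.

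[10] N. J. Cowan, J. D. Weingarten, and D. E. Koditschek, "Visual servoing via navigation functions," *IEEE Trans. Robot. Autom.*, vol. 18, no. 4, 2002.

[11] Y. Koren and J. Borenstein, "Potential field methods and their inherent limitations for mobile robot navigation," in *Proc. IEEE ICRA*, 1991.

[12] M. F. Reis, A. P. Aguiar, and P. Tabuada, "Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria," *IEEE Control Syst. Lett.*, vol. 5, no. 2, 2021.

[13] P. Mestres, Y. Chen, E. Dall'Anese, and J. Cortés, "Control barrier function-based safety filters: Characterization of undesired equilibria, unbounded trajectories, and limit cycles," arXiv:2501.09289, 2025.

[14] G. Domokos, Z. Lángi, and T. Szabó, "On the equilibria of finely discretized curves and surfaces," *Monatsh. Math.*, vol. 168, 2012.

[15] E. G. Boman, D. Chen, O. Parekh, and S. Toledo, "On factor width and symmetric H-matrices," *Linear Algebra Appl.*, vol. 405, 2005.

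[16] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *C. R. Acad. Sci. Paris, Sér. I*, vol. 316, 1993.

[17] J. Milnor, "On the Betti numbers of real varieties," *Proc. Amer. Math. Soc.*, vol. 15, 1964.
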